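# Linear Streaming Bandit: The Value of Each Pass in Fixed-Budget Epsilon-Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Shao and Fang (2025) give two fixed-budget algorithms for the Linear Streaming Bandit. One needs three passes over the arms. The other needs one pass, but its error bound decays only like $\exp(-\Theta(T/\ln T))$ in the budget $T$. We ask what each of the first three passes is worth. Write the minimax probability of missing an $\epsilon$-best arm as $\exp(-T\epsilon^2/(\sigma^2H))$, and let $\kappa$ be the ratio of the bound on mean rewards to $\epsilon$. For long streams in dimension $d$ and small memory, we prove that $H$ has order $d\ln\kappa$ with one pass, $d\ln\ln\kappa$ with two, and $d$ with three or more. For $K$ arms and no bound on the means, the orders are $K$, $d\ln(K/d)$ and $d$. We also prove matching bounds for memories of up to $\exp(d^{\Omega(1)})$ arms.

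## Introduction

In a streaming bandit, arms arrive one at a time and only the few held in memory can be pulled. For unstructured arms, this restriction costs nothing in worst-case $\epsilon$-Best Arm Identification (BAI): one pass attains the offline sample complexity (Jin et al. 2021).

In the Linear Streaming Bandit of Shao and Fang (2025), each arm shows a profile vector that determines its mean linearly, as an applicant might show a resume. Their algorithm G-MP-SE surveys the profiles in one pass, samples in at least one more, and collects the winner in a final pass. For one or two passes they offer a different algorithm, SPC, whose guarantee is not exponential in the budget. This raises a question. **Does the offline error exponent really need three passes, and what can be done with exactly two?**

We determine the optimal exponent up to absolute constants. The table gives the order of $H$ in three cases, where $M$ is the number of stored arms.

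| Passes | $M\le d/8$, $K\ge d\ln\kappa$ | $M\le d/8$, $\kappa=\infty$ | $M\ge d$, $M^3\le K\le e^{d^{1/10}}$, $\kappa=\infty$ |
|---|---|---|---|
| 1 | $d\ln\kappa$ | $K$ | $dK/M$ |
| 2 | $d\ln\ln\kappa$ | $d\ln(K/d)$ | $d\ln d\cdot\ln K/\ln M$ |
| $\ge3$ | $d$ | $d$ | $d$ |

The contributions are as follows.

- We give a single-pass algorithm with exponentially small error, and a matching lower bound. With small memory and no norm bound, profiles do not improve the worst-case order $K$ of unstructured arms.
- We show that a second pass reduces the overhead relative to the offline problem to its logarithm.
- We prove that this remaining overhead is necessary, so three passes are needed. This is the main result. It holds even if the algorithm remembers every profile and every reward.
- We determine how much a large arm memory helps with one and with two passes.

## Related Work

**Streaming Multi-Armed Bandit.** Assadi and Wang (2020) and Jin et al. (2021) give sample-optimal single-pass identification algorithms. Multi-pass lower bounds are known for identification with an unknown gap (Assadi and Wang 2023) and for regret (Agarwal, Khanna, and Patil 2022; He, Ye, and Zhang 2024). In our problem $\epsilon$ is known, and the difficulty comes from the geometry of the profiles.

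**Linear Bandit.** Offline identification is studied by Yang and Tan (2022) and by Maiti, Xu, and Jamieson (2026), among others. The closest work is Shao and Fang (2025), who leave lower bounds open. We use their rule of pulling an arm until its confidence radius is small, and their idea of carrying the design matrix across passes. Our three-pass bound is essentially theirs, with a coreset replacing a grid whose width tends to zero. To our knowledge, the one-pass and two-pass rates are new.

**Geometric Streaming.** Geometrically growing vectors appear in lower bounds for online coresets (Cohen, Musco, and Pachocki 2016; Woodruff and Yasuda 2022) and contextual regret (Li, Wang, and Zhou 2019). Indyk et al. (2020) hide a vector among nearly orthogonal ones and single it out using very long vectors. We use both ideas. We apply the second recursively, in the spirit of the quantile adversary of Cormode and Veselý (2020).

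## Problem Setup

**Notation.** The symbols $c$, $C$, $O(\cdot)$ and $\asymp$ involve only absolute constants. Norms are Euclidean or operator norms. For $V\succeq0$, $\|a\|^2_{V^{-1}}$ is the least $\tau$ with $aa^\top\preceq\tau V$. It equals $a^\top V^+a$ if $a$ is in the range of $V$, and is infinite otherwise.

### Linear Streaming Bandit

An instance consists of at most $K$ arms $a\in\mathbb R^d$ with $\|a\|\le L$, a parameter $\theta^*$ with $\|\theta^*\|\le S$, and an order for each of $B$ passes. The orders are fixed in advance and may differ. We allow $S=\infty$. Pulling $a_t$ returns $r_t=\langle a_t,\theta^*\rangle+\eta_t$, where $\eta_t$ is conditionally $\sigma$-subGaussian.

The algorithm knows $d,K,L,S,\epsilon$ and the budget $T$. It sees each profile on arrival and holds at most $M\ge2$ arms. Only an arm in memory can be pulled or returned as the answer $\hat a$. A dropped arm is unavailable until the next pass. As in Shao and Fang (2025), the algorithm may keep side data whose size does not grow with $K$. Our lower bounds allow unlimited side data.

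**$\epsilon$-Best Arm Identification.** Let $\Delta_a$ be the gap of arm $a$ and $\Delta$ the gap of the second-best arm. Let $p_B(T)$ be the minimax value of $\mathbb P(\Delta_{\hat a}>\epsilon)$. We write $H_B\asymp H$ if, as $T\to\infty$, all limit points of $T\epsilon^2/(\sigma^2\ln(1/p_B(T)))$ lie in $[cH,CH]$. Define
$$\kappa=\frac{LS}{\epsilon},\qquad m=\max\{M,d\},\qquad J=\min\Big\{\ln\kappa,\frac Km\Big\},\qquad \Lambda=\min\Big\{\ln J,\ \frac{\ln d\,\ln(mJ)}{\ln m}\Big\}.$$
We assume $d\ge2$ and $J\ge2$. Note that $\Lambda=\ln J$ when $M\le d$. The lower bounds hold under either of two conditions:

- **(a)** $M\le d/8$;
- **(b)** $K\ge m^3$ and $\ln(mJ)\le d^{1/10}$.

Under (a) or (b), Theorems 1–3 together give
$$\boxed{H_1\asymp dJ,\qquad H_2\asymp d\Lambda,\qquad H_B\asymp d\quad(B\ge3).}$$
All our hard instances have $\Delta>\epsilon$. The same rates therefore hold for finding the exact best arm under that promise.

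## Fixed-Budget Algorithms

Our algorithms maintain $V=\lambda I+\sum_ta_ta_t^\top$ and $y=\sum_tr_ta_t$ across passes. The main idea is that the cost of a pass depends only logarithmically on the precision with which it starts.

**Algorithm 1: Top-Up($\tau$), one pass**

1. Start with no incumbent. For each arriving arm $a$, store it and perform steps 2–4.
2. While $\|a\|^2_{V^{-1}}>\tau$, pull $a$ and update $V$ and $y$.
3. Record the score $a^\top V^+y$.
4. Keep whichever of $a$ and the incumbent has the higher recorded score.

**Theorem 1.** *If $T\ge CdJ$, then*
$$p_B(T)\le K\exp\Big(-\frac{cT\epsilon^2}{\sigma^2H}\Big),$$
*with $H=dJ$ for $B=1$, $H=d\ln J$ for $B=2$, and $H=d$ for $B\ge3$. If $\ln(mJ)\le d^{1/10}$, one may take $H=d\Lambda$ for $B=2$.*

**Remark.** The algorithms for $B\le2$ use $O(d^2)$ numbers of side data, apart from bookkeeping for the stored arms. When $J=\ln\kappa$, the orders $d\ln\kappa$ and $d\ln\ln\kappa$ are attained with two stored arms.

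*Proof of Theorem 1.* We use three lemmas. The first is the standard exchange argument for optimal designs (see Madan et al. 2019).

**Lemma 1.** *Let a finite set $\mathcal X$ span a space of dimension $r$, and let $n\ge r$. There are $x_1,\dots,x_n\in\mathcal X$ such that $A=\sum_ix_ix_i^\top$ satisfies $\|x\|_{A^{-1}}^2\le r/(n-r+1)$ for all $x\in\mathcal X$.*

*Proof.* Maximize $\det A$ within the span. Replacing $x_i$ by $x$ multiplies the determinant by
$$(1-\|x_i\|_{A^{-1}}^2)(1+\|x\|_{A^{-1}}^2)+(x^\top A^{-1}x_i)^2\le1.$$
Summing over $i$ gives $(n-r)(1+\|x\|^2_{A^{-1}})+\|x\|_{A^{-1}}^2\le n$. □

The second is the determinant argument of Abbasi-Yadkori, Pál, and Szepesvári (2011), measured from the start of the pass.

**Lemma 2.** *Suppose all arms satisfy $\|a\|^2_{V^{-1}}\le Qd/T$ at the start of a pass, where $Q\ge1$. If $\tau=8d\ln(1+Q)/T\le1$, then Top-Up($\tau$) makes at most $T/4$ pulls.*

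*Proof.* Work in the range of the initial matrix $V_0$, and let $V_n$ be the matrix after $n\le T$ pulls. The determinant update formula and the AM–GM inequality give
$$e^{n\tau/2}\le(1+\tau)^n\le\frac{\det V_n}{\det V_0}\le\Big(1+\frac{nQ}{T}\Big)^d\le(1+Q)^d.$$
So $n$ never exceeds $T/4$. □

**Lemma 3.** *Suppose the pulls do not depend on the rewards, and each arm is scored at a moment when $\|a\|^2_{V^{-1}}\le\tau$. Suppose also that $\lambda=0$ or $\lambda\tau\le\epsilon^2/(16S^2)$. Then the highest-scoring arm fails to be $\epsilon$-best with probability at most $K\exp(-\epsilon^2/(32\sigma^2\tau))$.*

*Proof.* The error of a score is $\sum_t(a^\top V^+a_t)\eta_t-\lambda a^\top V^+\theta^*$. The last term is zero if $\lambda=0$, and otherwise has magnitude at most $\sqrt{\lambda\tau}\,S\le\epsilon/4$. The sum has deterministic coefficients whose squares add to at most $\tau$. A failure requires this sum to be below $-\epsilon/4$ for the best arm, or above $\epsilon/4$ for another arm. Apply a union bound. □

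It remains to reach $\tau=O(H/T)$ under the conditions of Lemma 3. Each algorithm below uses at most $T/2$ pulls.

**Step I. One pass**

If $J=\ln\kappa$, set $Q_0=(128\kappa^2)^2$ and $\lambda=L^2T/(Q_0d)$. By Lemma 2, we can run Top-Up with $\tau_1=8d\ln(1+Q_0)/T=O(dJ/T)$. Since $\ln(1+Q_0)\le\sqrt{Q_0}$, we have $\lambda\tau_1\le\epsilon^2/(16S^2)$.

If $J=K/m$, set $\lambda=0$ and read the stream in at most $n=\lceil K/(M-1)\rceil$ groups of at most $M-1$ arms. Give each group $\lfloor T/(4n)\rfloor$ pulls according to Lemma 1, then score its arms. The remaining slot holds the incumbent. Each group has rank $r\le\min\{d,M\}$, and $rn\le3dK/m$. So we reach $\tau_1=CdJ/T$, where we take $C\ge32$.

**Step II. Two passes**

After Step I, Lemma 2 applies with $Q=\tau_1T/d$, and $32\le Q=O(J)$. In the second pass, run Top-Up with $\tau_2=8d\ln(1+Q)/T=O(d\ln J/T)$. As $\tau_2\le\tau_1$, the condition on $\lambda$ still holds.

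**Step III. Two passes with large memory**

Assume $\ln(mJ)\le d^{1/10}$. If $m<d^8$, or if $d$ is below an absolute constant, then $\ln J=O(\Lambda)$ and Step II suffices. Otherwise we use a different first pass.

We first mark at most $6mJ$ arms as they arrive. If $J=K/m$, mark all arms and set $\xi=0$. Otherwise set $\xi=L\kappa^{-4}$ and maintain a basis $b_1,\dots,b_d$ as side data, initially $\xi e_1,\dots,\xi e_d$. When $a=\sum_ic_ib_i$ arrives with some $|c_i|>2$, mark it and replace that $b_i$ by $a$ (Awerbuch and Kleinberg 2008). Each replacement at least doubles the absolute determinant, so at most $d\log_2(L/\xi)\le6mJ$ arms are marked. In both cases, for every arm $a$ and every $\theta$,
$$|\langle a,\theta\rangle|\le2d\max\Big\{\xi\|\theta\|,\ \max_{b\text{ marked}}|\langle b,\theta\rangle|\Big\}.\tag{1}$$

Marked arms go through merge-and-reduce (Bentley and Saxe 1980). To *reduce* a set is to keep a maximum-volume basis of its span chosen from it. By Cramer's rule, this shrinks $\max_b|\langle b,\theta\rangle|$ by a factor of at most $d$.

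Let $f=\lceil\sqrt m\rceil$ and $\ell=\lceil\log_f(6mJ)\rceil$. Marked arms enter buffer $0$. When a buffer holds at least $fd$ arms, it is reduced and the survivors move to the next buffer. At most $6mJ/f^k$ arms ever enter buffer $k$, so buffer $\ell$ never fills. The memory used is at most $(\ell+1)(f+1)d\le d^2(\sqrt m+2)\le M$.

At the end of the pass, reduce the union of the buffers and pull each survivor $\lfloor T/(4d)\rfloor$ times. With $\lambda=\xi^2T/d$, inequality (1) gives $\|a\|_{V^{-1}}^2\le Qd/T$ for all arms, where
$$Q=32d^{2\ell+4},\qquad\ln(1+Q)=O\Big(\frac{\ln d\,\ln(mJ)}{\ln m}\Big).$$
If $1+Q>J$, Step II already achieves $O(d\Lambda)$. Otherwise, run Top-Up with $\tau=8d\ln(1+Q)/T=O(d\Lambda/T)$ in the second pass. When $\xi>0$, we have $\lambda\tau\le8L^2\kappa^{-7}\le\epsilon^2/(16S^2)$, because $\kappa\ge e^2$.

**Step IV. Three passes**

Chan (2006) gives a deterministic one-pass algorithm, with space depending only on $d$, that finds a subset of a point stream preserving every directional width within a factor of $2$. Apply it to the points $\pm a$ as side data. This yields a set $\mathcal C$ of profiles with $\max_a|\langle a,\theta\rangle|\le2\max_{b\in\mathcal C}|\langle b,\theta\rangle|$ for all $\theta$.

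In the second pass, carry out the design of Lemma 1 for $\mathcal C$ with $n=\lfloor T/2\rfloor$ and $\lambda=0$. Then $\|a\|_{V^{-1}}^2\le4d/(n-d+1)$ for all arms. Score them in the third pass. □

## Lower Bounds

### A Single-Pass Lower Bound

**Theorem 2.** *Assume (a) or (b). For all $T$ and $B$,*
$$p_B(T)\ge K^{-2}\exp\Big(-\frac{CT\epsilon^2}{\sigma^2d}\Big),\qquad p_1(T)\ge K^{-2}\exp\Big(-\frac{CT\epsilon^2}{\sigma^2dJ}\Big).$$

**Remark.** The bound stated for SPC by Shao and Fang (2025, Theorem 3) does not involve $S$. Taking $K=\lceil\sqrt T\rceil$ and $S$ large in Theorem 2 shows that such a bound cannot hold uniformly in $S$. It needs a condition relating the regularizer to $S$.

*Proof of Theorem 2.*

**Step I. Reducing to a game on pure noise**

We may assume that the algorithm completes all its passes, and that answering drops every other arm. An arm is *lost* if it has appeared in the last pass and is not in memory.

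**Lemma 4.** *Run an algorithm with independent $N(0,\sigma^2)$ rewards against an adversary who watches it and builds the stream adaptively. Suppose the adversary always stops at some point and names an instance from a finite family $\mathcal F$, with parameter $\theta$, such that:*

1. *the instance agrees with the stream shown so far;*
2. *it has $\Delta>\epsilon$, and its best arm is lost;*
3. *the pulls so far satisfy $\sum_t\langle a_t,\theta\rangle^2\le I_0$.*

*Then on some instance in $\mathcal F$, with Gaussian noise, the algorithm errs with probability at least $|\mathcal F|^{-2}e^{-I_0/\sigma^2}$.*

*Proof.* Fix an instance. Let $P_\theta$ and $P_0$ be the laws of the run on its stream under parameters $\theta$ and $0$, stopped when the best arm for $\theta$ is lost. Put $\mu_t=\langle a_t,\theta\rangle$. Let $\mathcal E$ be the event that this arm is lost with $\sum_t\mu_t^2\le I_0$.

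Couple all runs under parameter $0$ by using the same noise and internal randomness. Whenever the adversary names an instance, its event $\mathcal E$ occurs. So $P_0(\mathcal E)\ge1/|\mathcal F|$ for some instance.

Let $Z=dP_0/dP_\theta=\exp\big(\sum_t(\mu_t^2-2r_t\mu_t)/(2\sigma^2)\big)$. Then $Z\exp(-\sum_t\mu_t^2/\sigma^2)=dP_{-\theta}/dP_0$ has mean one under $P_0$. By Cauchy–Schwarz,
$$P_0(\mathcal E)^2\le\mathbb E_0[1_{\mathcal E}Z]\;\mathbb E_0[1_{\mathcal E}/Z]\le e^{I_0/\sigma^2}P_\theta(\mathcal E).\qquad\square$$

Our adversaries show arms in at most $g$ rounds. A round ends when the algorithm asks for the arm after its last one. Let $n_j$ be the number of pulls during round $j$. Call round $k$ *quiet* if
$$\sum_{j\le k}4^{j-k}n_j\le2T/g.\tag{2}$$
The left sides sum to at most $4T/3$ over $k\le g$. So some round is quiet, and the adversary recognizes it when it ends.

We also need nearly orthogonal vectors and subspaces.

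**Lemma 5.** *Let $0<\alpha<1$.*

*(i) If $\ln(nq)\le\alpha^2q/5$, there is a union $\mathcal V$ of $n$ orthonormal bases of $\mathbb R^q$ whose $nq$ members have pairwise inner products in $[-\alpha,\alpha]$. The average of $vv^\top$ over $\mathcal V$ is $I/q$.*

*(ii) If $\max\{q,\ln N\}\le\alpha^2p/100$, there are isometries $W_1,\dots,W_N:\mathbb R^q\to\mathbb R^p$ with $\|W_n^\top W_{n'}\|\le\alpha$ for $n\ne n'$.*

*Proof.* Choose the bases and isometries independently and uniformly. A coordinate of a uniform unit vector in $\mathbb R^q$ exceeds $\alpha$ in magnitude with probability at most $2e^{-q\alpha^2/2}$ (Ball 1997). So (i) fails with probability at most $(nq)^2e^{-q\alpha^2/2}<1$.

For (ii), the norm of a $q\times q$ matrix is at most twice the largest absolute value of its bilinear form on a $1/4$-net of the sphere. There is such a net of size at most $9^q$. So (ii) fails with probability at most $N^281^qe^{-p\alpha^2/8}<1$. □

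**Step II. Any number of passes**

Show the arms $Le_1,\dots,Le_d$. Some arm $Le_i\ne\hat a$ is pulled at most $T/(d-1)$ times. Name $\theta=2\epsilon e_i/L$. Lemma 4 gives the first bound.

This also proves Theorems 2 and 3 when $J$ is below any fixed absolute constant. **From now on, $J$ exceeds a large absolute constant.** Under (b), $d$ is then large as well.

**Step III. One pass**

Under (a), let $\mathcal V$ be the standard basis of $\mathbb R^d$. Under (b), take $\lceil2m/d\rceil$ bases from Lemma 5(i) with $\alpha=1/2$. In both cases $2M\le|\mathcal V|\le3m$.

Let $g=\lfloor J/3\rfloor$. Round $j$ shows the arms $L2^{j-g}v$ for $v\in\mathcal V$, and the stream ends at the first quiet round $k$. It has at most $K$ arms.

The parameter $\theta_v=3\epsilon2^{g-k}v/L$ has norm at most $S$. It gives mean $3\epsilon$ to the arm $L2^{k-g}v$ and at most $3\epsilon/2$ to every other arm. By (2), the average of $\sum_t\langle a_t,\theta_v\rangle^2$ over $v$ is at most $18\epsilon^2T/(gd)$.

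The best arm is lost for at least half of the $v$. One of these has a sum at most twice the average. Apply Lemma 4 with $|\mathcal F|\le g|\mathcal V|\le K$. □

### A Two-Pass Lower Bound

In the second pass the algorithm knows the arm set, so the stream cannot end unexpectedly. We instead place arms on parabolas, so that an arm of any scale can be the best. The first pass is used to prevent the algorithm from learning which scale matters.

**Theorem 3.** *Assume (a) or (b). For all $T$,*
$$p_2(T)\ge\gamma\exp\Big(-\frac{CT\epsilon^2}{\sigma^2d\Lambda}\Big),$$
*where $\gamma>0$ does not depend on $T$. Under (a), one may take $\gamma=K^{-2}$.*

**Remark.** Under (b), a memory of size polynomial in $d$ improves the two-pass exponent by only a constant factor, depending on the degree of the polynomial.

*Proof of Theorem 3.*

**Step I. Traps**

Fix an integer $h\ge1$, and let $\beta=32^{-h}$ and $D=\lfloor d/2\rfloor$. A *base vector* $z\in\mathbb R^D$ gives $h$ arms
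$$a_j(z)=(4^jz,\ 16^jz),\qquad j\in[h].$$
Unused coordinates are zero.

An *$h$-trap* is a first-pass strategy for the adversary in Lemma 4. It shows the arms of some distinct nonzero base vectors, ends the pass, and selects a set $\Phi\subset\mathbb R^D$ with $|\Phi|\ge2M$. Its outcomes must lie in a finite set independent of $T$. Let $R$ be the largest possible $\|z\|$ times the largest possible $\|\phi\|$, and let
$$\iota(z)=\frac1{|\Phi|}\sum_{\phi\in\Phi}\langle\phi,z\rangle^2.$$
We require the following against every algorithm.

- **(T0)** There are at most $K$ arms, and $3\cdot16^hR\le\kappa$.
- **(T1)** There are distinct base vectors $z_\phi$, one for each $\phi\in\Phi$, with $\langle\phi,z_\phi\rangle\in[0.9,1.1]$. Every base vector $z\ne z_\phi$ has $\langle\phi,z\rangle\in[-\beta,0.6]$.
- **(T2)** Every base vector has $\iota(z)\le64/d$.
- **(T3)** The base vectors $z_t$ of the first-pass pulls satisfy $\sum_t\iota(z_t)\le64\beta^2T/d$. Those of the arms held at the end of the pass satisfy $\iota(z)\le64\beta^2/d$.

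**Lemma 6.** *Given an $h$-trap, the hypothesis of Lemma 4 holds for two passes with $I_0=O(\epsilon^2T/(hd))$.*

*Proof.* For $\phi\in\Phi$ and $k\in[h]$, let $\theta_{\phi,k}=4\epsilon(2\cdot4^{-k}\phi,\,-16^{-k}\phi)$. The largest arm norm times the largest parameter norm is at most $3\cdot16^hR\epsilon\le LS$. So scaling all arms by a common factor, and all parameters by its inverse, meets both norm bounds. We have
$$\langle a_j(z),\theta_{\phi,k}\rangle=4\epsilon\langle\phi,z\rangle\,\psi(4^{j-k}),\qquad\psi(x)=2x-x^2.$$
The factor $\psi(4^{j-k})$ equals $1$ for $j=k$, lies in $(0,7/16]$ for $j<k$, and lies in $[-16^h,0)$ for $j>k$. By (T1) and $\beta16^h\le1/2$, the arm $a_k(z_\phi)$ has mean at least $3.6\epsilon$, and all others have mean at most $2.4\epsilon$. Thus $\Delta>\epsilon$.

The second pass has $h$ rounds. Round $j$ shows all the arms $a_j(z)$ in a fixed order. Stop the game at the first quiet round $k$. We bound the average of $\sum_t\langle a_t,\theta_{\phi,k}\rangle^2$ over $\phi$.

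By (T3), first-pass pulls and pulls of arms carried over from the first pass contribute at most
$$16\epsilon^2\cdot256^h\cdot128\beta^2T/d=O(4^{-h}\epsilon^2T/d).$$
Any other pull during round $j\le k$ is of an arm $a_{j'}(z)$ with $j'\le j$, for which $\psi^2\le4\cdot4^{j-k}$. By (T2) and (2), these pulls contribute $O(\epsilon^2T/(hd))$.

The arm $a_k(z_\phi)$ is lost for at least half of the $\phi$. Name one of these whose sum is at most twice the average. □

It remains to construct a trap with $h\ge c\Lambda$.

**Step II. A trap under condition (a)**

Let $h=\lfloor\frac12\log_{1024}J\rfloor$ and $g=\beta^{-2}\le\sqrt J$. Round $j\le g$ shows the base vectors $2^je_1,\dots,2^je_D$. End the pass at the first quiet round $k$. Let $\Phi$ consist of the vectors $2^{-k}e_i$ for which no stored arm has a base vector parallel to $e_i$.

Then $|\Phi|\ge D-M\ge\max\{2M,d/4\}$, and (T1) holds with $z_\phi=2^ke_i$. We have $\iota(2^je_i)\le4\cdot4^{j-k}/d$, and $\iota=0$ for stored arms. Together with (2), this gives (T2) and (T3).

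There are at most $hgD\le K$ arms and $R\le2^g$, so (T0) holds. The instance named in Lemma 6 is determined by the two stopping rounds and a coordinate. Hence $|\mathcal F|\le hgD\le K$, which proves the theorem under (a).

**Step III. A construction for large memory**

Now the algorithm can store a basis, so the useful arms must be hidden among decoys. The construction has these ingredients, which are chosen in Step V:

- integers $\ell,p,q$ and $g=\lfloor d/(4q)\rfloor$, with $gq\ge d/8$ and $gq+\ell p\le D$;
- isometries $W_1,\dots,W_N:\mathbb R^q\to\mathbb R^p$ with $\|W_n^\top W_{n'}\|\le\alpha$ for $n\ne n'$, where $N\ge\max\{2M,2/\alpha^2\}$ and $(2\alpha^2)^\ell\le\beta^2$;
- a set $\mathcal V\subset\mathbb R^q$ of at least $2M$ unit vectors, and a number $0<\rho\le1/(4\ell)$.

Take $g$ complete $N$-ary trees of depth $\ell$, and visit their leaves from left to right. A node is *finished* when the algorithm moves past its last leaf. When an internal node $x$ is finished, we choose a *special* child $s(x)\in[N]$ by the rule in Step IV.

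Each node $x$ at depth $k$ has a $(gq+kp)\times q$ matrix $U_x$. For root $i$, it is the embedding $E_i$ of $\mathbb R^q$ as the $i$-th block of $\mathbb R^{gq}$. Let $x_1,x_2,\dots$ be all the nodes at depth $k<\ell$, from left to right. For the $n$-th child of $x_j$, set
$$U_{x_jn}=\rho^{-j}\begin{pmatrix}P_jW_n\\W_n\end{pmatrix},\qquad P_j=-\sum_{i<j}\rho^iU_{x_i}W_{s(x_i)}^\top.$$
At leaf $u$ we show the base vectors $U_uv$, $v\in\mathcal V$. By induction on depth, $U_u$ depends only on choices at finished nodes, so this is a valid strategy. The last blocks $\rho^{-j}W_nv$ show that the base vectors are distinct and nonzero.

After the pass, let $P$ be the sum defining $P_j$, extended over all nodes at depth $k$. The map $\pi_k(z',z'')=z'-Pz''$ satisfies
$$\pi_kU_{x_jn}=U_{x_j}W_{s(x_j)}^\top W_n+\sum_{i>j}\rho^{i-j}U_{x_i}W_{s(x_i)}^\top W_n.$$
The coefficients in the last sum total at most $\rho/(1-\rho)$. Put $\Pi=\pi_0\cdots\pi_{\ell-1}$. Iterating this identity gives, for a leaf $u$ of tree $i$,
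$$\Pi U_u=E_i\Gamma_u+F_u,\qquad\|F_u\|\le(1-\rho)^{-\ell}-1\le2\ell\rho.$$
Here $\Gamma_u$ is the product of the matrices $W_{s(x)}^\top W_n$ along the path to $u$. Let $w(u)$ count the non-special steps on that path. Then $\|\Gamma_u\|\le\alpha^{w(u)}$, and $\Gamma_u=I$ if $w(u)=0$.

Take $\Phi=\{\Pi^\top E_iv:i\in[g],\,v\in\mathcal V\}$. For $\phi=\Pi^\top E_iv$, let $z_\phi=U_uv$, where $u$ is the leaf of tree $i$ with $w(u)=0$. For any leaf $u$ of tree $i$,
$$\langle\Pi^\top E_{i'}v',\,U_uv\rangle=1_{\{i=i'\}}\langle v',\Gamma_uv\rangle+\langle E_{i'}v',F_uv\rangle.\tag{3}$$

Finally, let $R_k\ge1$ be the largest $\|U_x\|$ at depth $k$. Then $R_{k+1}\le2\rho^{-gN^k}R_k$ and $\|\pi_k\|\le2R_k$. Therefore
$$\ln R=O\big(\ell gN^{\ell-1}\ln(1/\rho)\big).\tag{4}$$

**Step IV. Choosing the special children**

For a finished node $x$ and a leaf $u$ below it, let $w_x(u)$ count the non-special steps from $x$ to $u$. Let $T(x)$ be the number of pulls so far of arms below $x$. Let $\omega(x)$ be the sum of $\alpha^{2w_x(u)}$ over those pulls, where $u$ is the leaf of the pulled arm.

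When $x$ is finished, at least $N/2$ of its children have no stored arm below them. Choose $s(x)$ among these to minimize $\omega$. At that moment,
$$\omega(x)\le\Big(\alpha^2+\frac2N\Big)\sum_{x'\text{ child of }x}\omega(x')\le2\alpha^2\sum_{x'\text{ child of }x}\omega(x').$$

Let $x$ have height $k$. We claim that, from the moment $x$ is finished until the pass ends, every stored arm below $x$ has $w_x=k$, and $\omega(x)\le(2\alpha^2)^kT(x)$. This is trivial for leaves. For an internal node, it holds at the moment of finishing by induction, the choice of $s(x)$, and the last display. It persists because no further arm below $x$ can be stored, and each later pull adds only $\alpha^{2k}$ to $\omega(x)$.

Applying the claim to the roots, the sum of $\alpha^{2w(u)}$ over first-pass pulls is at most $\beta^2T$. Arms held at the end of the pass have $\alpha^{2w(u)}\le\beta^2$. So (T2) and (T3) will follow from
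$$\iota(U_uv)\le32\big(\alpha^{2w(u)}+\beta^2\big)/d.\tag{5}$$

**Step V. Choosing the parameters under condition (b)**

We must supply the ingredients and check (T0), (T1) and (5). Recall that $d$ and $J$ are large and $\ln(mJ)\le d^{1/10}$.

*Case 1: $J<m^6$.* Set
$$\ell=1,\quad h=\Big\lfloor\tfrac1{10}\log_{32}\min\{J,d\}\Big\rfloor,\quad\alpha=\frac\beta2,\quad\rho=\frac\beta4,\quad p=\Big\lfloor\frac d4\Big\rfloor,\quad q=\Big\lfloor\frac{\alpha^2p}{100}\Big\rfloor,\quad N=2m.$$
Since $\Lambda\le\min\{\ln J,7\ln d\}$, we have $h\ge c\Lambda$. Also $\beta^{-1}\le\min\{J,d\}^{1/10}$, so $\alpha^2q\ge cd^{3/5}$ and $g=O(\beta^{-2})$. Lemma 5 therefore supplies the $W_n$, and a union of bases $\mathcal V$ with $2m\le|\mathcal V|\le3m$ and inner products in $[-\alpha,\alpha]$.

The first term of (3) equals $1$ for a pair $(\phi,z_\phi)$ and otherwise has magnitude at most $\beta/2$. The second has magnitude at most $\beta/2$. This gives (T1). Since $\iota(U_uv)=\|\Pi U_uv\|^2/(gq)$, inequality (5) holds.

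There are at most $6hgm^2\le m^3\le K$ arms. By (4), $\ln(3\cdot16^hR)=O(J^{1/5}\ln J)\le\ln\kappa$. This gives (T0).

*Case 2: $J\ge m^6$.* Set
$$\ell=\Big\lfloor\tfrac12\log_mJ\Big\rfloor-2,\qquad h=\Big\lfloor\frac{\ell\log_2d}{100}\Big\rfloor,\qquad\alpha=2d^{-1/10},\qquad\rho=\frac\beta{4\ell d}.$$
Then $1\le\ell\le d^{1/10}$ and $m^{2\ell+4}\le J$. We have $\Lambda\le9\ell\ln d=O(h)$ and $(2\alpha^2)^\ell\le d^{-\ell/10}\le\beta^2$.

Here $\beta$ can be far smaller than $\alpha$, so we need nonnegative inner products to obtain (T1). We use graphs of polynomials (Nisan and Wigderson 1994). Take a prime $b\in[d^{1/5}/2,d^{1/5}]$ and the least $r$ with $b^r\ge2m$. Then $1\le r-1\le d^{1/10}$ and $N:=b^r\le m^2$.

Let $q=b^2$. Let $\mathcal V=\{v_1,\dots,v_N\}\subset\mathbb R^q$ consist of the normalized indicator vectors of the graphs of all polynomials over $\mathbb F_b$ of degree less than $r$. Distinct members have inner product in $[0,(r-1)/b]\subset[0,\alpha]$. The values of a random such polynomial are uniform and pairwise independent, so its number of agreements with a fixed one has second moment at most $2$. Hence, for each $v\in\mathcal V$, the average of $\langle v,v'\rangle^2$ over $v'\in\mathcal V$ is at most $2/q$.

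Set $W_n=v_n\otimes I_q$ and $p=b^4$, so that $gq+\ell p\le d/4+d^{9/10}\le D$. Each $\Gamma_u$ is now a multiple of the identity with coefficient in $[0,\alpha^{w(u)}]$.

The first term of (3) equals $1$ for a pair $(\phi,z_\phi)$ and otherwise lies in $[0,\alpha]$. The second has magnitude at most $\beta/(2d)$. This gives (T1). It also gives
$$\iota(U_uv)\le\frac{4\alpha^{2w(u)}}{gq}+\frac{\beta^2}{2d^2},$$
which implies (5).

There are $hgN^{\ell+1}\le m^{2\ell+4}\le K$ arms. By (4), $\ln(3\cdot16^hR)=O(d^2m^{2\ell-2})\le J\le\ln\kappa$. This gives (T0).

In both cases we have a trap with $h\ge c\Lambda$. Lemmas 4 and 6 complete the proof. □

## Conclusion

Under either memory condition, three passes are necessary and sufficient to stay within a constant factor of the offline error exponent. One pass loses a factor of order $J$, and two passes lose a factor of order $\Lambda$, which is $\ln J$ for small memory. These results concern small error probabilities and a known $\epsilon$. The optimal budget at constant error probability, and the exponents outside conditions (a) and (b), are not settled here.
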